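\documentclass[11pt]{amsart}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\LSA}{\operatorname{LSA}}

\title[Internode distances on species networks]{Internode distances and the inference of species networks of arbitrary level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The average internode distance, on which the species tree methods
$\text{NJ}_{st}$ and ASTRID are based, is a linear function of the
frequencies of gene tree splits. We show that under the network
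multispecies coalescent this matrix, together with an outgroup,
determines the rooted topology of every well-sampled species network,
for all values of the edge lengths and inheritance probabilities. Being
well-sampled places no limit on level, planarity, or the nesting of
hybridizations: any binary network acquires the property when two taxa
are added along each hybrid edge. The proof gives a statistically
consistent method that takes time $O(mn^2+n^3)$ for $m$ gene trees on
$n$ taxa, with an explicit error bound. For an arbitrary binary network
with generic parameters, we show that the same matrix determines the
tree of blobs, and that split probabilities determine every clade
omitting at least three taxa.
\end{abstract}

\maketitle

\section{Introduction}

Gene trees for the same set of taxa may disagree because of incomplete
lineage sorting, and they may disagree because of hybridization. When
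both processes act, the history of the species is a network, and gene
trees are modeled by the \emph{network multispecies coalescent}
\cite{MK09,YDN12}. Likelihoods under this model are expensive to
compute. It is therefore important to know which simple summaries of
the gene trees still determine the network.

Most of what is known concerns the probabilities of gene tree quartets.
These identify level-1 networks, apart from features of small cycles
\cite{SLA16,Ban19}, and are the input to SNaQ \cite{SLA16} and NANUQ
\cite{ABR19}. For generic parameters they identify the tree of blobs of
any binary network \cite{ABMR23}. Under further assumptions they give
the circular orders of outer-labeled planar blobs \cite{RBXA}, much of
the structure of certain level-2 networks \cite{Hol25}, and a class of
galled tree-child networks of any level \cite{AABR25}. Quintet
probabilities have recently been studied as well \cite{Cum26}. There
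are on the order of $n^4$ quartets on $n$ taxa, however, and tabulating
them limits the size of the data sets that can be analyzed.

For species trees a much smaller summary is enough. The methods
$\text{NJ}_{st}$ \cite{LY11} and ASTRID \cite{VW15} count the edges
between each pair of taxa on each unrooted gene tree, and average over
genes. The expected value of this \emph{internode distance} is a tree
metric on the species tree \cite{Kre11,ADR18a}, and depends only on the
probabilities of gene tree splits. Allman, Degnan, and Rhodes
\cite{ADR18b} expressed this fact as linear invariants and inequalities
for split probabilities. They found further invariants that, with one
exception, locate the root of a generic species tree on five or more
taxa.

One cannot simply apply the theory of distances on networks to this
matrix. In that theory each edge has a fixed weight, and a distance is
a shortest or an average path length \cite{BHMS18,XA23}. The number of
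gene tree nodes that a lineage acquires in an edge is not fixed. It
depends on how many other lineages are present, and so on the routes
they have all taken. For the same reason, the restriction of the matrix
to a few taxa is not the matrix of the induced subnetwork, an obstacle
noted for clade probabilities in \cite{ADR11}. Moreover, gene flow can
reverse the inequalities on which $\text{NJ}_{st}$ relies
\cite{SLYA16}.

\medskip

In this work we show that the internode distance nevertheless determines
networks of great complexity. Our main result, Theorem~\ref{thm:main},
is that given an outgroup it identifies the rooted topology of every
\emph{well-sampled} network. Roughly, a network is well-sampled if each
parent lineage of each hybrid has sampled relatives that mark its
position. The class includes all level-1 networks in which neither
parent of a hybrid is ancestral to the other. More importantly, every
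binary network becomes well-sampled when two taxa are added along each
hybrid edge. Thus hybrids may descend from other hybrids in any
pattern, and blobs need not be galled or planar. The result holds for
all parameter values, with one lineage sampled per taxon, and with no
assumption excluding anomalous gene trees. To our knowledge, no class
containing all patterns of reticulation in this sense has previously
been shown identifiable from an average distance under the coalescent.
The proof is constructive, and Theorem~\ref{thm:sample} bounds the
number of gene trees that the resulting method requires.

Our class and that of \cite{AABR25} are not nested, since the latter
allows some small or adjacent cycles that ours excludes. We also
consider only the topology of the network, and not its numerical
parameters.

\medskip

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:basic}
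records the two properties of the model that are needed. The first of
these is exchangeability of lineages, which we use in the manner of
\cite{ADR11,ADR13,ADR18b}.

In Section~\ref{sec:inv} we determine which of the linear invariants of
\cite{ADR18b} hold on an arbitrary network. It follows that the
internode distance generically identifies the tree of blobs, and that
split probabilities carry information on the root. We then give two
families of inequalities that gene flow cannot reverse.
Section~\ref{sec:ident} uses these inequalities to rebuild a network
from the root downward. The proof of one combinatorial lemma is
deferred to Appendix~\ref{app}.

\section{Notation}\label{sec:notation}

Let $\X$ be a set of $n$ taxa. A \emph{network} $\psi$ on $\X$ is a
finite directed acyclic graph with a single root, which has out-degree
2, and with leaves labeled bijectively by $\X$. Every other node is a
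\emph{tree node}, of in-degree 1 and out-degree 2, or a \emph{hybrid},
of in-degree 2 and out-degree 1. Edges entering hybrids are
\emph{hybrid edges}, and the rest are \emph{tree edges}. A \emph{fork}
is a node with two children, neither of them a hybrid. Keeping one edge
into each hybrid, pruning the parts that lead to no taxon, and
suppressing nodes with one child gives a \emph{displayed tree}.

A node $v$ \emph{descends} from $u$, and $u$ is an \emph{ancestor} of
$v$, if there is a directed path, possibly trivial, from $u$ to $v$. If
$u$ lies on every path from the root to $v$, it is a \emph{stable
ancestor} of $v$. We write
\begin{align*}
C(u)&=\{x\in\X : x \text{ descends from } u\},\\
S(u)&=\{x\in\X : u \text{ is a stable ancestor of } x\}.
\end{align*}
The stable ancestors of any node form a chain, so stable ancestry
arranges the nodes into a rooted tree. The most recent common ancestor
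of $\A\subseteq\X$ in that tree is its \emph{lowest stable ancestor}
$\LSA(\A)$. In particular, if $|\A|\ge2$ and $a\in\A$, then
$\LSA(a,b)=\LSA(\A)$ for some $b\in\A$. As usual, we assume that
$\LSA(\X)$ is the root. By Menger's theorem, for $a\ne b$ there are
directed paths from $\LSA(a,b)$ to $a$ and to $b$ having only their
first node in common. Their union contains both children of $\LSA(a,b)$.

We call $\A$ a \emph{clade} of $\psi$ if $C(\LSA(\A))=\A$. In that case
$\LSA(\A)$ is a stable ancestor of all of its descendants, and if
$|\A|\ge2$ these form a network $\psi_\A$ on $\A$. The clades other
than $\X$ are therefore exactly the sets of taxa below cut edges. The
\emph{tree of blobs}, in its reduced unrooted form, is the tree whose
splits are those induced by cut edges. A network is \emph{galled} if
the edge below every hybrid is a cut edge, and \emph{level-1} if its
undirected cycles are pairwise disjoint.

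\smallskip

A \emph{species network} $\sigma=(\psi,\lambda,\gamma)$ has finite edge
lengths $\lambda$ in coalescent units, positive on tree edges and
non-negative on hybrid edges. The two edges entering each hybrid have
positive inheritance probabilities $\gamma$ with sum 1. One lineage is
sampled from each taxon and traced backward in time. Each pair of
lineages in the same edge, or in the population above the root,
coalesces at rate 1. At a hybrid, the lineages choose parental edges
independently according to $\gamma$. Let $T$ be the resulting unrooted
topological gene tree. The probabilities of its possible values are
polynomials in the $\exp(-\lambda_e)$ and $\gamma_e$ \cite{YDN12}. A
statement holds for \emph{generic} parameters if it holds outside the
zero set of a non-zero polynomial in these, a set of measure zero.

Let $\PP_\sigma(\A|\B)$ be the probability that $T$ displays the split
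$\A|\B$ of $\X$. For disjoint non-empty sets $\U,\V\subset\X$, put
$$L(\U|\V)=\sum_{\U\subseteq\A\subseteq\X\smallsetminus\V}
\PP_\sigma(\A\,|\,\X\smallsetminus\A).$$
This is the expected number of edges of $T$ separating $\U$ from $\V$.
Unions are written by juxtaposition, so $a\U=\{a\}\cup\U$. The
\emph{expected internode distance} is $D(a,b)=L(a|b)$. Given a reference
taxon $o$, we also use
\begin{equation}\label{eq:G}
G(a,b)=L(ab|o)=\tfrac12\big(D(a,o)+D(b,o)-D(a,b)\big).
\end{equation}
If $T$ is rooted at its leaf $o$, and depth is measured by counting
edges from $o$, then $G(a,b)$ is the expected depth of the most recent
common ancestor (MRCA) of $a$ and $b$.

\section{Basic observations}\label{sec:basic}

Fix a node $u$ with $C(u)\ne\X$. An edge is \emph{below} $u$ if its
upper end descends from $u$. The \emph{history below $u$} records all
coalescences in these edges, and all choices made at hybrids that
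descend properly from $u$. Only the lineages of $C(u)$ take part in it.
It leaves some lineages at $u$, and possibly others entering hybrid
edges that bypass $u$. Each of these lineages carries a rooted tree on
a subset of $C(u)$.

The rest of the process joins these lineages, and those of the taxa
outside $C(u)$, into what we call the \emph{upper tree}. Grafting the
carried trees onto the leaves of the upper tree gives $T$. Conditional
on the history below $u$, the distribution of the upper tree is
invariant under permutations of the lineages at $u$. This is the form of
exchangeability that we use.

\begin{lemma}\label{lem:swap}
Let $a,b\in S(u)$ be distinct, and let $\U,\V$ be disjoint non-empty
sets of taxa outside $C(u)$. Then
\begin{equation}\label{eq:swap}
L(a\U|b\V)=L(b\U|a\V).
\end{equation}
\end{lemma}

\begin{proof}
Condition on the history below $u$. An edge counted on either side of
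\eqref{eq:swap} separates $\U$ from $\V$, so it belongs to the upper
tree. Both $a$ and $b$ are carried by lineages at $u$. If these are the
same lineage, both counts are zero. Otherwise interchanging the two
lineages interchanges the counts.
\end{proof}

The second property is quantitative. Let $f$ be the least length of a
non-pendant tree edge. Let $\pi$ be the least probability that the
lineage of a taxon $x$ passes through an edge $(u,v)$, over all edges
and all $x\in C(v)$. Set
\begin{equation}\label{eq:eps}
\epsilon=\pi^2\big(1-\exp(-f)\big)>0.
\end{equation}
If all inheritance probabilities are at least $\gamma_0$, and no
directed path contains more than $k$ hybrids, then $\pi\ge\gamma_0^k$.
On a galled network a lineage is certain to reach each hybrid ancestral
to it, so $\pi\ge\gamma_0$.

\begin{lemma}\label{lem:eps}
If $(u,v)$ is a tree edge and $x,y\in C(v)$ are distinct, then their
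lineages coalesce below $u$ with probability at least $\epsilon$.
\end{lemma}

\begin{proof}
The two lineages may be generated by drawing independent routes to the
root, which they follow until they coalesce. Both routes contain
$(u,v)$ with probability at least $\pi^2$. In that event, either the
lineages coalesce before entering $(u,v)$, or they coalesce in it with
probability at least $1-\exp(-f)$.
\end{proof}

Some restriction on networks is needed for any identifiability theorem,
as the following familiar example shows (see \cite{SLA16,Ban19}).

\begin{ex}\label{ex:four}
Consider two networks on $\{a,b,c,o\}$, each with $o$ a child of the
root. In the first, a fork $u$ has children $p$ and $q$, at distances
$s$ and $t$. These are the parents of $a$ and $c$ respectively, and both
are parents of a hybrid whose child is $b$. For the second, begin with a
fork $u$ whose children are $b$ and $c$. Place $p$ on the edge to $b$ at
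distance $s$ below $u$, place $q$ at distance $t$ above $u$, and make
$p$ and $q$ the parents of a hybrid whose child is $a$.

In both networks, the choice of $p$ gives the quartet tree $ab|co$ with
internal length $s$, and the choice of $q$ gives $bc|ao$ with internal
length $t$. With equal inheritance probabilities for $p$, the two
networks thus give the same distribution of $T$. Note that in the
second, one parent of the hybrid is an ancestor of the other.
\end{ex}

\section{Linear invariants and inequalities on networks}\label{sec:inv}

Throughout this section $\psi$ is an arbitrary network. To see that a
polynomial in the parameters is non-zero, we may evaluate it with each
$\gamma_e$ equal to 0 or 1. This gives the coalescent model on a
displayed tree, with any edge lengths we wish. If we also set each
$\exp(-\lambda_e)=0$, then $T$ equals that tree with probability 1.

\subsection{Invariants for unrooted features}

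We first determine when the equality of \cite[Theorem 4.1]{ADR18b} holds
on a network. Closely related facts about four-taxon networks appear in
\cite{ABMR23,RBXA,Eng25}. The version needed here is proved in
Appendix~\ref{app}.

\begin{lemma}\label{lem:quartet}
Let $a,b,c,d$ be distinct taxa. Suppose that $C(\LSA(a,b))$ meets
$\{c,d\}$ and that $C(\LSA(c,d))$ meets $\{a,b\}$. Then some displayed
tree induces the quartet $ac|bd$ or $ad|bc$.
\end{lemma}

\begin{thm}\label{thm:four}
For distinct taxa $a,b,c,d$, the equality
\begin{equation}\label{eq:four}
D(a,c)+D(b,d)=D(a,d)+D(b,c)
\end{equation}
holds for all parameters if neither of $c,d$ descends from $\LSA(a,b)$,
or if neither of $a,b$ descends from $\LSA(c,d)$. Otherwise it fails for
generic parameters.
\end{thm}

\begin{proof}
Counting the contribution of each edge of $T$ shows that the left side
of \eqref{eq:four} minus the right side is $2L(ad|bc)-2L(ac|bd)$. Under
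either hypothesis this vanishes, by Lemma~\ref{lem:swap}. Otherwise,
specialize the parameters so that $T$ is the displayed tree of
Lemma~\ref{lem:quartet}. Then exactly one of $L(ad|bc)$ and $L(ac|bd)$
is zero, so the difference is a non-zero polynomial.
\end{proof}

\begin{cor}\label{cor:blobs}
For generic parameters, a non-trivial split $\A|\B$ is induced by a cut
edge if and only if \eqref{eq:four} holds for all distinct $a,b\in\A$
and distinct $c,d\in\B$. The tree of blobs of any network is therefore
generically identifiable from $D$.
\end{cor}

\begin{proof}
The split is induced by a cut edge exactly when $\A$ or $\B$ is a clade,
and then the equalities hold by Theorem~\ref{thm:four}. If neither is a
clade, choose $c\in\B\cap C(\LSA(\A))$ and $a\in\A\cap C(\LSA(\B))$.
Then choose $b\in\A$ and $d\in\B$ with $\LSA(a,b)=\LSA(\A)$ and
$\LSA(c,d)=\LSA(\B)$. For these four taxa \eqref{eq:four} fails
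generically. There are only finitely many splits, so the claim follows.
\end{proof}

\subsection{Invariants for rooted features}

When $a,b\in\A$ and $\U|\V$ is a split of $\X\smallsetminus\A$, equation
\eqref{eq:swap} is the clade-induced split invariant of
\cite[Theorem 4.4]{ADR18b}. These invariants detect the clades of a
network just as they do those of a tree.

\begin{thm}\label{thm:clade}
For generic parameters, a set $\A$ with $2\le|\A|\le n-3$ is a clade of
$\psi$ if and only if \eqref{eq:swap} holds for all distinct $a,b\in\A$
and all splits $\U|\V$ of $\X\smallsetminus\A$.
\end{thm}

\begin{proof}
If $\A$ is a clade, apply Lemma~\ref{lem:swap} at $u=\LSA(\A)$.
Otherwise take $c\in C(u)\smallsetminus\A$, and two paths from $u$ to
taxa in $\A$ that meet only at $u$. Add a path from $u$ to $c$, keeping
only the part after its last node on the first two. In the resulting
subgraph every node has in-degree at most 1, so it extends to a
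displayed tree, and $\A$ is not a clade of that tree.

By \cite[Lemma 5.1]{ADR18b}, if $\A$ is not a clade of a rooted binary
tree and $2\le|\A|\le n-3$, then one of the stated equalities fails for
some edge lengths on that tree. The corresponding polynomial for $\psi$
is thus non-zero.
\end{proof}

\subsection{Inequalities at a fork}

On a species tree with outgroup $o$, a clade containing $a$ and $b$ but
not $c$ forces $G(a,b)>G(a,c)$. On a network this can fail, because the
lineages of $a$ and $b$ may part again at a hybrid above the clade
\cite{SLYA16,Ane24}. The comparisons below are chosen so that nothing
above a single node can affect their sign.

Let $u$ be a fork with children $v$ and $v'$. Each child has $u$ as its
only parent, so no directed path contains both. It follows that
$$S(v)=S(u)\smallsetminus C(v'),\qquad S(v')=S(u)\smallsetminus C(v).$$
Thus $S(u)$ is the disjoint union of $S(v)$, $S(v')$, and
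$$B(u)=S(u)\cap C(v)\cap C(v').$$

\begin{prop}\label{prop:ineq}
Let $u$ be a fork with children $v$ and $v'$. Suppose $a\in S(v)$ and
$b\in S(v')$, and define $G$ using a taxon $o\notin C(u)$.
\begin{enumerate}
\item\label{it:min} Let $x,y\in S(u)$ be distinct. If one lies in $S(v)$
and the other in $S(v')$, then $G(x,y)=G(a,b)$. Otherwise
$G(x,y)\ge G(a,b)+\epsilon$.
\item\label{it:side} Let $x\notin C(v')\cup\{a,o\}$. Then
$G(x,a)\ge G(x,b)$. If also $x\in C(v)$, then
$G(x,a)\ge G(x,b)+\epsilon$.
\end{enumerate}
\end{prop}

\begin{proof}
Condition on the history below $u$, and root $T$ at $o$. Below $u$, the
lineage of a taxon in $S(v')$ travels only through $(u,v')$ and edges
below $v'$, so it can coalesce there only with taxa in $C(v')$. In
particular $a$ and $b$ are carried by different lineages at $u$.

By exchangeability, the conditional expected depth of the MRCA of two
distinct lineages at $u$ has a value $\mu$ that does not depend on which
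two are chosen. Hence two taxa carried by different lineages at $u$ have
an MRCA of expected depth $\mu$. If two taxa are carried by the same
lineage at $u$, their MRCA lies strictly below the MRCA of that lineage
and any other at $u$. Its expected depth is then at least $\mu+1$.

For \eqref{it:min}, both $x$ and $y$ are carried by lineages at $u$. If
one is in $S(v)$ and the other in $S(v')$, these lineages are always
distinct, and so $G(x,y)=G(a,b)$. Otherwise $x$ and $y$ descend from a
common child of $u$. Averaging over histories shows that
$G(x,y)-G(a,b)$ is at least the probability that they coalesce below
$u$, and Lemma~\ref{lem:eps} applies.

For \eqref{it:side}, note that $x$ cannot coalesce with $b$ below $u$.
If it has not coalesced with $a$ either, then $x$, $a$, and $b$ belong
to three different leaves of the upper tree. Whether or not the lineage
of $x$ is at $u$, interchanging the lineages of $a$ and $b$ shows that
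the pairs $x,a$ and $x,b$ have MRCAs of equal expected depth. If $x$ has
coalesced with $a$, the first of these expected depths is at least
$\mu+1$ and the second is $\mu$. So $G(x,a)-G(x,b)$ is at least the
probability that $x$ and $a$ coalesce below $u$. When $x\in C(v)$ this
is at least $\epsilon$.
\end{proof}

\section{Identifiability of the rooted network from internode distances}
\label{sec:ident}

We now specify the networks to be identified. Call a node a \emph{donor}
if it has two children, exactly one of which is a hybrid.

\begin{defn}\label{def:ws}
A network is \emph{well-sampled} if the following hold.
\begin{enumerate}
\item[(W1)] Every parent of a hybrid is a donor, and every donor is the
child of a fork.
\item[(W2)] Neither parent of a hybrid is an ancestor of the other.
\item[(W3)] If $u$ is the parent of a donor, then every taxon descending
from both children of $u$ has $u$ as a stable ancestor.
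\end{enumerate}
\end{defn}

These are normal networks in the sense of \cite{Wil10}. Condition (W2)
holds whenever the two parents of each hybrid lived at the same time,
and excludes the second network of Example~\ref{ex:four}. The first part
of the next proposition explains the name.

\begin{prop}\label{prop:class}\
\begin{enumerate}
\item Let $\psi$ be any network. Subdividing each hybrid edge twice, and
attaching a new leaf to each new node, gives a well-sampled network.
\item Every galled network satisfies (W3), and every level-1 network
satisfying (W2) is well-sampled.
\end{enumerate}
\end{prop}

\begin{proof}
For (1), each hybrid edge $(t,h)$ becomes a path $t,u,p,h$. Here $p$ is
a donor and $u$ is a fork, and all parents of hybrids arise in this way,
giving (W1). The proper descendants of $p$ are a new leaf and the
descendants of $h$, giving (W2). One child of $u$ is a leaf, so no taxon
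descends from both of its children, giving (W3).

For (2), suppose that in a galled network $x$ descends from both
children of $u$. Follow paths to $x$ through the two children until they
first meet, which happens at a hybrid $h$. The resulting cycle contains
no cut edge, and hence no other hybrid. So $u$ is a stable ancestor of
$h$, which is a stable ancestor of $x$.

In a level-1 network, each cycle has one hybrid, and every edge leaving
a cycle is a cut edge. The network is thus galled, and the only hybrid
child of any node on a cycle is the hybrid of that cycle. Under (W2) the
top of the cycle is not a parent of this hybrid. So both parents are
donors, and the nodes preceding them on the cycle are forks.
\end{proof}

Until Theorem~\ref{thm:main} is proved, fix a species network $\sigma$,
a clade $\I$ with $|\I|\ge2$ for which $\psi_\I$ is well-sampled, and a
taxon $o\notin\I$. Nothing is assumed about the rest of $\sigma$. All
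nodes and taxa mentioned belong to $\psi_\I$, and $G$ is defined using
$o$.

By (W1), the root of $\psi_\I$ is a fork. The child of a hybrid, and the
non-hybrid child of a donor, is a fork or a leaf. Deleting the hybrids
and suppressing the donors therefore leaves a forest of rooted binary
trees, whose internal nodes are the forks and whose leaves are the taxa.
We call these trees \emph{components} and their edges \emph{branches}. A
component may be a single leaf. A branch is either an edge of $\psi_\I$
or a path of two edges through a donor. For a branch $\beta$ leaving a
fork $u$, let $v_\beta$ denote the child of $u$ in $\psi_\I$ that lies
on $\beta$. Each leaf below $\beta$ in its component belongs to
$S(v_\beta)$, so this set is non-empty.

Each component but the top one hangs from a hybrid, whose parents lie on
two distinct branches. To recover $\psi_\I$ it is enough to find the
components and these pairs of branches.

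\begin{lemma}\label{lem:comp}
Let $t$ be the top node of a component. Then $G$ and the set $S(t)$
determine the component, and the set $B(u)$ for each of its forks $u$.
\end{lemma}

\begin{proof}
We proceed downward from $t$. Suppose $S(u)$ is known for a node $u$ of
the component. If $u$ is a fork then $|S(u)|\ge2$. So if $S(u)$ is a
single taxon, $u$ is that leaf.

Otherwise $u$ is a fork, with children $v$ and $v'$. By
Proposition~\ref{prop:ineq}\eqref{it:min}, the pairs in $S(u)$ that
minimize $G$ are the edges of the complete bipartite graph with parts
$S(v)$ and $S(v')$. This determines these two sets, and $B(u)$ is what
remains of $S(u)$.

If $v$ is a fork or a leaf, we continue from $v$. Suppose instead that
$v$ is a donor, with hybrid child $h$ and other child $w$. By (W2), a
path from the root to $h$ through its other parent avoids $v$. So no
taxon in $S(v)$ descends from $h$. Thus $S(w)=S(v)$, and we continue
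from $w$. The same applies to $v'$.
\end{proof}

Since $S(\LSA(\I))=\I$, the lemma gives the top component. We find the
others one at a time. Suppose some components are \emph{known},
including the top one, along with the sets $B(u)$ for their forks.
Suppose also that whenever a known component hangs from a hybrid, both
parents of that hybrid lie on known branches, and these branches have
been identified. We call such a hybrid known too, as well as every node
and taxon on a known component. Then all ancestors of a known node are
known. We do not assume that we can yet tell which branches carry
parents of unknown hybrids.

For known branches, write $\beta\succ\beta'$ if the fork at the top of
$\beta'$ descends from $v_\beta$. This is a strict partial order, and it
can be computed from what is known. Indeed, a path to a known fork
passes only through known nodes. So the order is generated by the pairs
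in which $\beta'$ leaves the lower end of $\beta$, or leaves the child of
a known hybrid having a parent on $\beta$.

For an unknown taxon or hybrid $z$, let
$$E(z)=\{\text{known branches }\beta : z\text{ descends from }v_\beta\}.$$
This set is closed upward under $\succ$.

\begin{lemma}\label{lem:E}
For each unknown taxon $x$, the set $E(x)$ is determined by $G$ and the
known components.
\end{lemma}

\begin{proof}
Let $\beta$ be a known branch leaving a fork $u$, and let $\beta'$ be the
other branch leaving $u$. Choose leaves $a$ and $b$ of their component,
below $\beta$ and $\beta'$ respectively. \emph{Mark} $\beta$ if
$$G(x,a)>G(x,b)\quad\text{or}\quad x\in B(u).$$
We claim that $E(x)$ is the upward closure of the marked branches.

Suppose $\beta\notin E(x)$. Then $x\notin B(u)$, and
Proposition~\ref{prop:ineq}\eqref{it:side}, with the two children
interchanged, gives $G(x,b)\ge G(x,a)$. So every marked branch belongs
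to $E(x)$.

It remains to show that each minimal element $\beta$ of $E(x)$ is marked.
The node $v_\beta$ is not a leaf, since $x$ is unknown. Nor is it a
fork, since one of the branches leaving it would be a smaller element of
$E(x)$. So $v_\beta$ is a donor. If $x$ also descends from $v_{\beta'}$,
then $x\in B(u)$ by (W3). If it does not, then
$G(x,a)\ge G(x,b)+\epsilon$ by
Proposition~\ref{prop:ineq}\eqref{it:side}. In either case $\beta$ is
marked.
\end{proof}

When $x$ descends from both children of a fork, the two contributions to
$G(x,a)-G(x,b)$ may cancel. Lemma~\ref{lem:E} never relies on such a
comparison, which is why no genericity assumption is needed.

Call an unknown hybrid \emph{ready} if both of its parents lie on known
branches.

\begin{lemma}\label{lem:next}
Let $E$ be a set of least cardinality among the sets $E(x)$ for unknown
taxa $x$. Then there is a ready hybrid $h$ such that
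$$S(h)=\{\text{unknown taxa }x : E(x)=E\}.$$
The set $E$ has exactly two minimal elements, and these are the branches
carrying the parents of $h$.
\end{lemma}

\begin{proof}
We begin with three observations.

First, every unknown node has a ready ancestor. Indeed, its ancestors
include an unknown hybrid, and a highest such hybrid is ready.

Second, let $h$ be ready, with parents on branches $\beta_1$ and
$\beta_2$. Then $E(h)$ is the upward closure of $\{\beta_1,\beta_2\}$.
The parents of $h$ are $v_{\beta_1}$ and $v_{\beta_2}$, so by (W2) the
two branches are incomparable. They are therefore the minimal elements
of $E(h)$. A branch carries a parent of at most one hybrid, so distinct
ready hybrids have distinct sets $E(h)$.

Third, if $h$ is ready and $x\in S(h)$, then $x$ is unknown and
$E(x)=E(h)$. For a path from the root to $x$ through a known node must
contain $h$, and $h$ cannot precede that node. The set $S(h)$ is
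non-empty, as it contains the leaves of the component hanging from $h$.
In particular $|E(h)|\ge|E|$.

Now let $x$ be any unknown taxon with $E(x)=E$. Every ready ancestor $h$
of $x$ satisfies $E(h)\subseteq E$, and hence $E(h)=E$. So there is a
unique ready hybrid $h$ with $E(h)=E$, and it is the only ready ancestor
of $x$. By the observations above, it only remains to show that
$x\in S(h)$.

Suppose some path from the root to $x$ avoids $h$. Let $h'$ be its first
unknown hybrid, entered from a donor $p=v_\beta$ on a known branch
$\beta$. As $h'\ne h$, the hybrid $h'$ is not ready, so its other parent
$q$ is unknown. A ready ancestor of $q$ is also one of $x$, so $q$
descends from $h$. But $\beta\in E(x)=E(h)$, so $h$ descends from $p$.
Thus $p$ is an ancestor of $q$, contradicting (W2).
\end{proof}

Combining these lemmas gives the main result.

\begin{thm}\label{thm:main}
Let $\I$ be a clade of a species network for which $\psi_\I$ is
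well-sampled, and let $o\notin\I$. Then for all edge lengths and
inheritance probabilities, the rooted network $\psi_\I$ is identifiable,
among well-sampled networks, from the expected internode distances on
$\I\cup\{o\}$. It can be computed from them in $O(n^3)$ operations.
\end{thm}

\begin{proof}
Compute $G$ by \eqref{eq:G}, and find the top component by
Lemma~\ref{lem:comp}. While unknown taxa remain, compute the sets $E(x)$
by Lemma~\ref{lem:E}. Lemma~\ref{lem:next} then gives the set $S(h)$ for
a ready hybrid $h$, and the two branches carrying its parents. The child
$t$ of $h$ has $S(t)=S(h)$, so Lemma~\ref{lem:comp} gives the component
hanging from $h$. Declaring this component known preserves our
assumptions. Every component contains a taxon, so when no unknown taxa
remain we have recovered $\psi_\I$.

There are fewer than $n$ forks, and each costs $O(n^2)$ operations in
Lemma~\ref{lem:comp}. There are at most $n$ components. In each round,
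each set $E(x)$ costs $O(n)$ operations, since $\succ$ is generated by
$O(n)$ pairs.
\end{proof}

The same procedure applies to data. Given $m$ gene trees, let
$\widehat G$ be obtained by \eqref{eq:G} from the average internode
distances, and fix a tolerance $\tau>0$. In Lemma~\ref{lem:comp}, treat a
pair as minimizing if its value of $\widehat G$ exceeds the least value
by less than $\tau$. In Lemma~\ref{lem:E}, replace the condition
$G(x,a)>G(x,b)$ by $\widehat G(x,a)>\widehat G(x,b)+\tau$.

\begin{thm}\label{thm:sample}
Under the hypotheses of Theorem~\ref{thm:main}, suppose $m$ gene trees
are sampled independently and without error. Let $\epsilon$ be as in
\eqref{eq:eps}, and suppose $\tau\le\epsilon/2$. Then the procedure takes
time $O(mn^2+n^3)$, and returns $\psi_\I$ with probability at least
$$1-n^2\exp\left(-\frac{m\tau^2}{2n^2}\right).$$
In particular, with $\tau=m^{-1/4}$ it is statistically consistent at
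every parameter value.
\end{thm}

\begin{proof}
The distances on one gene tree can be computed in time $O(n^2)$. Each
$\widehat G(x,y)$ is an average of $m$ independent depths between 0 and
$n$. By Hoeffding's inequality and a union bound, with the stated
probability $|\widehat G(x,y)-G(x,y)|<\tau/2$ for all pairs. Every
difference of two entries then has error less than $\tau$.

On this event, Proposition~\ref{prop:ineq}\eqref{it:min} shows that the
minimizing pairs are found correctly. In Lemma~\ref{lem:E}, a branch
outside $E(x)$ has $G(x,a)-G(x,b)\le0$, so it is not marked. A minimal
element of $E(x)$ has $x\in B(u)$ or $G(x,a)-G(x,b)\ge2\tau$, so it is
marked. Hence every step has the correct output.
\end{proof}

For example, consider well-sampled galled networks whose non-pendant
tree edge lengths and inheritance probabilities are bounded below by
constants. Then $O(n^2\log n)$ gene trees suffice, whatever the level.
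We have not tried to optimize this bound.

Finally, as for trees, the other split probabilities can take the place
of an outgroup.

\begin{cor}\label{cor:root}
Consider well-sampled networks in which both edges at the root are cut
edges, each with at least three taxa below it. For generic parameters,
the rooted topology of such a network is identifiable from its split
probabilities.
\end{cor}

\begin{proof}
Let $\I$ and $\I'$ be the sets of taxa below the two edges. Every clade
other than $\X$ is contained in one of them, so they are the two maximal
sets identified by Theorem~\ref{thm:clade}. Neither child of the root is
a donor, since the other parent of its hybrid child would descend from
it, contrary to (W2). So both children are forks, and they are the roots
of the well-sampled networks $\psi_\I$ and $\psi_{\I'}$. Apply
Theorem~\ref{thm:main} to each, taking $o$ from the other.
\end{proof}

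Example~\ref{ex:four} shows that Theorem~\ref{thm:main} cannot extend to
all networks, but we do not know whether it extends to all normal
networks. Nor do we know whether $D$ determines the edge lengths and
inheritance probabilities of a well-sampled network. The arguments here
only compare entries of $G$, and further progress may require using
their sizes.

\appendix

\section{Proof of Lemma \ref{lem:quartet}}\label{app}

Let $u=\LSA(a,b)$ and $w=\LSA(c,d)$. Some path from the root to $c$ or
$d$ passes through $u$, and it must also contain $w$. So one of $u,w$
descends from the other. The hypotheses are symmetric, so we may assume
that $w$ descends from $u$, allowing $w=u$.

Let $P$ be the union of paths from $u$ to $a$ and $b$ that meet only at
$u$. Let $Q$ be the union of paths from $w$ to $c$ and $d$ that meet only
at $w$. Both children of $w$ lie on $Q$. We use the fact that a subgraph
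in which every node has in-degree at most 1 extends to a choice of
displayed tree.

\smallskip

First suppose $P$ and $Q$ share a node $z$. Follow a path from the root
to $u$, then $P$ to $z$, and then $Q$ to a leaf. This path contains $w$.
Since $w$ descends from $u$ and is an ancestor of $z$, it lies on $P$.
Then $P$ also contains a child of $w$.

Trace $Q$ upward from $c$ and from $d$ until first meeting $P$, at nodes
$z_c$ and $z_d$. As $P$ contains a child of $w$, these are not both equal
to $w$, and so they are distinct. The union of $P$ with the two traced
segments has in-degree at most 1 at every node. In it, $c$ and $d$ join
the path between $a$ and $b$ at different nodes. The induced quartet is
therefore not $ab|cd$.

\smallskip

Now suppose $P$ and $Q$ are disjoint, so that $w\ne u$. By hypothesis
there is a path from $w$ to $a$ or $b$. Let $z$ be its first node on $P$,
and let $y$ be its last node on $Q$ before $z$. Then $y\ne w$, since both
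children of $w$ lie on $Q$. Also $z\ne u$, by acyclicity. Interchanging
$a$ and $b$ if necessary, assume that $z$ is on the path of $P$ to $a$.

Take the union of $Q$, the segment from $y$ to $z$, the part of $P$ from
$z$ to $a$, and the path of $P$ from $u$ to $b$. Every node again has
in-degree at most 1. In a resulting displayed tree, $w$ is the MRCA of
$c$ and $d$, and $a$ joins one of their paths strictly below $w$. The
path upward from $b$ follows $P$ to $u$, so it avoids $w$. The induced
quartet is thus $ac|bd$ or $ad|bc$. \qed

\end{document}
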